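# EXACT TRANSFORMATION OF DISJOINT BOUNDED-LENGTH RULES INTO DECISION TREES: THE SIZE EXPONENT IS √n UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree can be converted into a four-layer ReLU network with one neuron per leaf in its last hidden layer. The same construction applies to any set of disjoint polyhedral rules, even when no tree underlies them. Recovering a tree from such rules is the binary space partition problem, for which the general upper bound in dimension $n\ge3$ has been $O(m^{n-1})$ since the work of Paterson and Yao in 1990. We show that this bound is far from optimal in high dimension. For fixed $n$ and $h$, any $m$ disjoint rules in $\mathbb R^n$ with at most $h$ affine predicates each are computed exactly, off the split hyperplanes, by a tree with $m^{O(\sqrt n\log^9 n)}$ leaves and depth $O(\log m)$. No margin, conditioning or precision assumption is needed. The exponent is optimal up to the logarithmic factor. The bound applies to disjoint simplices and to rule networks in which at most one rule neuron is active at a time. For possibly intersecting polyhedra of codimension at least $c$, again with boundedly many predicates, we obtain the exponent $O((n/c)\log^6 n)$. The results are asymptotic existence theorems, with constants depending on $n$ and $h$.

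## 1 INTRODUCTION

Decision trees (DTs) are easy to inspect, while neural networks (NNs) are easy to deploy. Anonymous (2026) proposes moving between the two, so that a policy is edited as a tree and executed as a network. That work converts a DT into a four-layer ReLU network of linear size, with errors confined to a neighborhood of the decision boundary.

The network evaluates each leaf separately and does not need the leaves to form a hierarchy. A user may therefore move, shrink or insert individual rules, keeping them disjoint, and still have a small network. The edited rules generally no longer come from a tree. Continuing the workflow raises the question studied here: *how many leaves does a decision tree need to represent $m$ disjoint polyhedral rules in $\mathbb R^n$?*

Without disjointness the answer is $\Theta(m^n)$ for rules of bounded length, as a grid of thin slabs shows. With disjointness, the partitions of Paterson & Yao (1990) give $O(m^{n-1})$ for $n\ge3$. This is tight for $n=3$, and higher dimensions have remained open (Tóth, 2005). We show that disjointness lowers the exponent to nearly $\sqrt n$.

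The proof removes the faces of the rules from the current cell. Faces of codimension above $\sqrt n$ are cheap to avoid because they are thin in many directions. Faces of lower codimension are cheap to avoid because the hyperplanes separating one of them from the others can be chosen from a low-dimensional space. The main difficulty is to use both facts without paying for the numerical scales of the input, which may be arbitrary.

Our main contributions are:

- We prove that, for fixed $n$ and $h$, any $m$ disjoint rules with at most $h$ predicates each have an exact DT with $m^{O(\sqrt n\log^9n)}$ leaves (Theorem 5.4). A volume argument shows that an exponent of order $\sqrt n$ is necessary.
- We obtain the exponent $O((n/c)\log^6n)$ for avoiding polyhedra of codimension at least $c$ and bounded description, without disjointness (Theorem 5.5).
- We determine, up to a factor $\log^9 n$, the exponent of the exact NN-to-DT transformation for rule networks with bounded rule length and mutually exclusive rule neurons (Section 6).

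## 2 RELATED WORK

**Transformations between networks and trees.** Exact NN-to-DT methods split on the neurons of the network (Nguyen et al., 2020; Aytekin, 2022). Our trees also use hyperplanes that do not occur in the input. In the other direction, Sethi (1990) and Anonymous (2026) assign a neuron to each leaf.

**Binary space partitions.** A binary space partition is a DT with affine predicates. The $O(m^{n-1})$ bound of Paterson & Yao (1990) is the best we know of for arbitrary disjoint $(n-1)$-simplices. The quadratic lower bound in $\mathbb R^3$ goes back to Chazelle (1984). Better bounds are known for axis-parallel objects and subdivisions (Paterson & Yao, 1992; Hershberger & Suri, 2003; Dumitrescu et al., 2004). For objects of codimension $c$, the exponent $n/c$ is attained when they are axis-parallel (Dumitrescu et al., 2004) or when polynomial cuts are allowed (Guth, 2015). For arbitrary orientations and affine cuts, projection gives the exponent $n-c+1$.

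**Tools.** Lemma 5.1 is a subspace version of the transform of Forster (2002), which Kane et al. (2018) and Hopkins et al. (2020) applied to point location. Lemma A.1 uses the mistake bound of matrix multiplicative weights (Tsuda et al., 2005; Aaronson et al., 2018). The leverage condition in Lemma 5.2 is modeled on the weights of Lewis (1978). Lemma 5.3 combines Maurey's sampling method with a standard product test for a mean. To our knowledge, the recursive amplification in Lemma 4.2 and the balanced separators in Lemma 5.2 are new.

## 3 PRELIMINARIES

We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$, and identify linear and quadratic forms with vectors and symmetric matrices. Constants in exponents are absolute. Other constants in bounds involving $m$ may depend on $n$ and $h$.

**Decision trees.** Each internal node tests an affine predicate. The *cell* of a node is the open polyhedron on which the conditions along its path hold strictly. As in Anonymous (2026, Lemma 4.2), a tree computes a function *exactly* if the two agree off its split hyperplanes.

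**Rule sets and rule networks.** A *rule* of length $h$ is a nonempty open polyhedron $\{p_1<0,\dots,p_h<0\}$ with a label, where the $p_j$ are affine with unit gradients. A *rule set* consists of pairwise disjoint rules, and gives label 1 to inputs outside all of them. Its *rule network* has a neuron $(\delta-\sum_j(p_j(x))_+)_+$ for each rule, where $\delta>0$. The network sums these neurons by label and returns the largest class, breaking ties toward the lowest index. For the leaves of a tree, this is the construction of Anonymous (2026).

**Cones and flats.** Put $d=n+1$ and identify $\mathbb R^n$ with the hyperplane $x_d=1$ of $\mathbb R^d$. A *cone* $C$ will mean an invertible linear image of the open positive orthant. A *flat* is a proper linear subspace. Flats $F,G$ are *separated in $C$* if some nonzero linear form is nonpositive on $F\cap C$ and nonnegative on $G\cap C$. Families of flats are finite and may have repetitions. Distributions on them have full support. In all lemmas, $d$ exceeds a suitable absolute constant.

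**Standard facts.** A *density matrix* is positive semidefinite with trace one. The relative entropy $D(M\|N)=\operatorname{tr}M(\log M-\log N)$ is nonnegative, and equals the Kullback–Leibler divergence for diagonal matrices. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. The net theorem states that, for a set system of VC dimension $v$, a sample of $O((v/p)\log(2/p))$ independent points meets every set of probability at least $p$ with positive probability (Haussler & Welzl, 1987; Blumer et al., 1989).

## 4 TRANSFORMATION FROM PROBES TO DECISION TREES

The construction has three stages. A *probe* gives weak evidence that flats miss the cell of the input. *Amplification* turns probes into a cover by cones that meet few flats. *Assembly* turns nested covers into a tree.

### 4.1 CONSTRUCTION RULES

**Probing.** Fix a cone $C$, a family $\mathcal F$ of flats, and a distribution $\rho$ on $\mathcal F$.

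**Definition 4.1** (Probe). A *$(\lambda,\kappa)$-probe for $\rho$* consists of at most $d^7$ linear hyperplanes and the following matrices of a common finite size:

- a positive definite density matrix $M_0$;
- a matrix $0\preceq P_F\preceq I$ for every flat $F$;
- a density matrix $M_\sigma$ for every open cell $\sigma$ into which the hyperplanes cut $C$.

For every $\sigma$, the *scores* $s(\sigma,F)=\operatorname{tr}(M_\sigma P_F)$ must satisfy

$$\mathbb E_{F\sim\rho}\,s(\sigma,F)\ge\lambda,\qquad s(\sigma,F)\le\lambda/8\ \text{ if }F\cap\sigma\ne\varnothing,\qquad D(M_\sigma\|M_0)\le\kappa. \tag{1}$$

**Amplification.** We would like to lower the weights of flats with high scores and probe again. Specifying the cell of the input after every probe could cost order $d\log d$ bits per round, which is too much. Instead, we describe only the *sum* of the scores over a block of rounds, and we do this for every dyadic block. Flats that are too rare to describe in a short block are handled in a longer one.

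**Lemma 4.2.** *Let $1/d\le\lambda\le1$ and $\kappa\ge1$. Put $J=\lceil3\log_2d\rceil$ and $r=\exp(\lambda2^J/8)$. Suppose that every distribution on $\mathcal F$ has a $(\lambda,\kappa)$-probe. Then, for every distribution $\nu$ on $\mathcal F$, there are at most*

$$N=r^{O(\kappa\lambda^{-1}\log^5d)}$$

*cones inside $C$ that cover $C$ up to finitely many hyperplanes, each meeting flats of total $\nu$-mass at most $1/r$.*

**Assembly.** Replace each nonempty closed polyhedron $\{Ax\le b\}$ by its homogenization $\{(x,x_d):Ax\le bx_d,\ x_d\ge0\}$. A face is *live* in $C$ if it has dimension below $d$ and meets $C$. For each polyhedron with a live face, choose an inclusion-minimal one and call its span the *front flat*.

The relative boundary of this face misses $C$. By convexity, a front flat $F$ therefore satisfies

$$F\cap C\subseteq\text{the chosen face}. \tag{2}$$

**Lemma 4.3.** *Consider $m$ nonempty closed polyhedra in $\mathbb R^n$, each given by at most $h$ inequalities. Let $\lambda,\kappa$ be as in Lemma 4.2. Suppose that, in every cone, every distribution on the front flats has a $(\lambda,\kappa)$-probe. Then some DT of depth $O(\log m)$ has $O(m^\gamma)$ leaves, with $\gamma=O(\kappa\lambda^{-1}\log^5d)$, and its leaf cells miss the boundaries in $\mathbb R^n$ of all the polyhedra.*

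Both proofs are given in Appendix A.

## 5 EXACT TRANSFORMATION FROM DISJOINT RULES TO DECISION TREES

### 5.1 TRANSFORMATION PROCEDURE

**High codimension.** Here the score is a quadratic form that vanishes on the flat, normalized by a suitable seminorm.

**Lemma 5.1.** *If all flats have codimension at least $c\ge1$, then every distribution has a $(c/d,\log d)$-probe. A flat meeting a cell has score at most $d^{-6}$ there.*

**Low codimension.** Take coordinates in which $C$ is the positive orthant. Two separated flats satisfy equations whose sum has nonnegative coefficients. These sums may involve all $d$ coordinates at unrelated scales. We let each flat absorb part of the coordinates in which it is unusually heavy, which adds only $\sqrt d$ dimensions per flat on average.

**Lemma 5.2** (Balanced separators). *Let the flats have codimension at most $\sqrt d$, meet the positive orthant $C$, and be pairwise separated in $C$. Let $\rho$ give each flat mass at most $1/2$, and put $\beta=16\sqrt d$. There are linear forms $u_{FG}$, not all zero, such that, with $v_{FG}=u_{FG}+u_{GF}$ and $\bar v=\mathbb E_{F,G}\,v_{FG}$:*

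1. *$u_{FG}\le0$ on $F\cap C$;*
2. *$v_{FG}$ has nonnegative coefficients;*
3. *$\mathbb E_G\,v_{FG}\le\beta\bar v$ coefficientwise, for every $F$;*
4. *$u_{FG}(x)^2\le\beta\,\mathbb E_H\,u_{FH}(x)^2$ for all $F,G$ and $x\in\mathbb R^d$.*

*All expectations are over independent draws from $\rho$.*

Properties 3 and 4 give unbiased estimators of the separators with average variance $O(\sqrt d)$. These estimators provide the probe.

**Lemma 5.3.** *There are $\lambda,\kappa$ depending only on $d$, with $\lambda^{-1}=O(\sqrt d\log d)$ and $\kappa=O(\log^3d)$, such that the following holds. If flats of arbitrary codimensions meet $C$ and are pairwise separated in $C$, then every distribution on them has a $(\lambda,\kappa)$-probe.*

The three proofs are given in Appendix B.

### 5.2 SIZE GUARANTEE

**Theorem 5.4** (Size guarantee). *For every $n\ge2$ there is $\gamma_n=O(\sqrt n\log^9n)$ with the following property. Fix $h$, and consider $m\ge2$ nonempty closed convex polyhedra in $\mathbb R^n$ with pairwise disjoint relative interiors, each given by at most $h$ inequalities. There is a DT with $O(m^{\gamma_n})$ leaves and depth $O(\log m)$ whose leaf cells miss the boundaries of all the polyhedra. In particular, every set of $m$ disjoint rules of length at most $h$ is computed exactly by such a tree.*

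*Proof.* Convex sets with disjoint relative interiors are weakly separated by a hyperplane. By Equation 2, the front flats in any cone are therefore pairwise separated. For large $n$, apply Lemmas 5.3 and 4.3. For the finitely many smaller $n$, add dummy coordinates and afterwards fix them at generic values. For a rule set, apply the result to the closures of the rules. Each leaf cell then lies inside one rule or outside all rules. □

Using Lemma 5.1 in place of Lemma 5.3 gives a bound without disjointness.

**Theorem 5.5.** *Fix $n\ge2$, $h$, and $1\le c\le n$. Consider $m\ge2$ closed polyhedra of dimension at most $n-c$ in $\mathbb R^n$, each given by at most $h$ inequalities. There is a DT with $O(m^\gamma)$ leaves, where $\gamma=O((n/c)\log^6n)$, whose leaf cells miss all the polyhedra.*

## 6 CASE STUDIES

**Disjoint simplices.** Theorem 5.4 gives a binary space partition with $m^{O(\sqrt n\log^9n)}$ cells for any $m$ simplices with disjoint relative interiors. Counting fragments instead of cells adds at most one to the exponent. Hence the Paterson–Yao exponent $n-1$ is not optimal in any sufficiently high dimension.

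**Rule networks.** A rule neuron is positive exactly where $\sum_{j\in I}p_j(x)<\delta$ for all nonempty $I\subseteq\{1,\dots,h\}$. This *active set* is a rule of length below $2^h$. If the active sets are disjoint, they form a rule set with the same decision function as the network.

**Corollary 6.1.** *Fix $n\ge2$ and $h$. Suppose that a rule network has $m$ rules of length at most $h$, and that at most one rule neuron is positive at each input. Then a DT with $O(m^{\gamma_n})$ leaves computes its decision function exactly.*

**Boxes.** A volume argument in the style of Chazelle (1984) and Paterson & Yao (1992) shows that the square root is necessary.

**Proposition 6.2.** *Fix $n\ge2$ and let $k=\lfloor\sqrt{2n}\rfloor$. There are two-class rule sets of at most $m$ boxes for which every exact DT has $\Omega((m/\log m)^{k/2})$ leaves. The same holds for networks as in Corollary 6.1, with $h=2n$.*

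The proof is given in Appendix C.

## 7 CONCLUSION

The worst-case exponent for converting disjoint rules of bounded length $h\ge2n$ into a decision tree lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log^9n)$. The upper bound is exact off the split hyperplanes and independent of the numerical values of the predicates.

**Limitations and future work.** The constants are large, and our exponent improves on $n-1$ only in very high dimension. The proof uses fixed-point and probabilistic arguments and does not give a practical algorithm. It does not cover rules of unbounded length. Whether the logarithmic factor can be removed remains open, as does the exact exponent in dimension four.

## A PROOFS OF LEMMAS 4.2 AND 4.3

We first show that a sum of scores can be guessed without knowing the input.

**Lemma A.1** (Guessing). *Fix $T$ probes with entropy bound $\kappa$, a distribution $\rho$, and numbers $B\ge2$ and $0<\varepsilon<1$. There is a random function $\hat S:\mathcal F\to[0,\infty)$, with finitely many outcomes, that has the following property. Choose any cell $\sigma_\tau$ of each probe and put $S(F)=\sum_\tau s_\tau(\sigma_\tau,F)$. With probability at least $\exp(-2T\kappa/\varepsilon^2)$,*

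$$\rho\{F:|\hat S(F)-S(F)|>\varepsilon(\hat S(F)+B)\}\le e^{-B}. \tag{3}$$

*Proof.* Maintain density matrices $N_\tau$, initially $M_0^\tau$, and set $\hat S(F)=\sum_\tau\operatorname{tr}(N_\tau P_F^\tau)$. An update with a flat $F$ and a sign $\xi$ replaces every $N_\tau$ by

$$\exp(\log N_\tau+\xi\varepsilon P_F^\tau)/z_\tau,$$

where $z_\tau$ normalizes the trace. For $0\preceq P\preceq I$ we have $e^{\xi\varepsilon P}\preceq I+(\xi\varepsilon+\varepsilon^2)P$. Golden–Thompson therefore gives $\log z_\tau\le(\xi\varepsilon+\varepsilon^2)\operatorname{tr}(N_\tau P_F^\tau)$.

Consequently, the potential $\Phi=\sum_\tau D(M^\tau_{\sigma_\tau}\|N_\tau)$ changes by at most

$$-\xi\varepsilon(S(F)-\hat S(F))+\varepsilon^2\hat S(F).$$

Call the update *useful* if $F$ belongs to the set in Equation 3 and $\xi$ is the sign of $S(F)-\hat S(F)$. A useful update lowers $\Phi$ by at least $\varepsilon^2B$. Initially $\Phi\le T\kappa$, and always $\Phi\ge0$. Thus at most $b=\lfloor T\kappa/(\varepsilon^2B)\rfloor$ consecutive useful updates are possible from the start.

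To define the random function, choose the number of updates uniformly from $\{0,\dots,b\}$, their flats independently from $\rho$, and their signs uniformly. While Equation 3 fails, the next update is useful with probability at least $e^{-B}/2$. The probability of making only useful updates and stopping when Equation 3 first holds is at least

$$(e^{-B}/2)^b/(b+1)\ge e^{-2Bb}\ge e^{-2T\kappa/\varepsilon^2}.\qquad\square$$

*Proof of Lemma 4.2.* Put

$$L=2\log d,\qquad\varepsilon=\frac1{8J(L+2)},\qquad g_j=2^j\,\frac\lambda2\Big(1-\frac1{2J}\Big)^j.$$

For $0\le j\le J$, we have $g_j\ge2^j\lambda/4$ and $3e^{-L}\le g_j/(2J)$.

**Random runs.** Fix a probe for each distribution. A *run of level $j$ for $\rho$* is a random sequence of $2^j$ probes. At level 0 it is the probe for $\rho$. At level $j+1$ it is drawn as follows.

1. Draw a run of level $j$ for $\rho$.
2. Draw $\hat S$ from Lemma A.1 for this run and $\rho$, with $B=2g_j+L$.
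3. Put $\hat a=e^{-\min(\hat S,B)}$, and append a run of level $j$ for $\rho'\propto\rho\hat a$.

The distribution of a run has finite support and does not depend on any input point. Fix $x\in C$ off all hyperplanes that can occur in a run of level $J$ for $\nu$. For a run, let $S(F)$ be the total score of $F$ in the cells containing $x$. We claim that a run of level $j$ for $\rho$ satisfies

$$\Pr\big[\mathbb E_\rho e^{-S}\le e^{-g_j}\big]\ge\exp(-j2^j\kappa/\varepsilon^2). \tag{4}$$

**Induction.** For $j=0$, use Equation 1 and $e^{-s}\le1-s/2$ on $[0,1]$.

At level $j+1$, consider the event that both halves satisfy their inequalities in Equation 4 and the guess satisfies Equation 3. Conditioning successively, its probability is at least

$$\exp\big(-(2j2^j+2\cdot2^j)\kappa/\varepsilon^2\big)=\exp\big(-(j+1)2^{j+1}\kappa/\varepsilon^2\big).$$

Assume this event. Write $g=g_j$, let $S_1,S_2$ be the total scores of the halves, and put $a=e^{-S_1}$ and $b=e^{-S_2}$. Let $X$ be the exceptional set in Equation 3.

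Outside $X$, we have $|\min(\hat S,B)-\min(S_1,B)|\le2\varepsilon B$. This is immediate when $\hat S\le B$. Otherwise it follows from $S_1\ge(1-\varepsilon)\hat S-\varepsilon B$.

Define $\tilde a=e^{-\min(S_1,B)}$ outside $X$ and $\tilde a=\hat a$ on $X$. With expectations under $\rho$,

$$|\log\tilde a-\log\hat a|\le2\varepsilon B,\qquad\mathbb E\tilde a\le e^{-g}+2e^{-B},\qquad\mathbb E[ab]\le\mathbb E[\tilde ab]+e^{-B}.$$

Let $q=\mathbb E[\tilde ab]/\mathbb E\tilde a\in(0,1]$. Since $\mathbb E_{\rho'}b\le e^{-g}$,

$$\frac{1-q}q=\frac{\mathbb E[\tilde a(1-b)]}{\mathbb E[\tilde ab]}\ge e^{-4\varepsilon B}\frac{\mathbb E[\hat a(1-b)]}{\mathbb E[\hat ab]}\ge e^{-4\varepsilon B}(e^g-1).$$

By Jensen's inequality,

$$\frac1q\ge e^g\big(e^{-g}+(1-e^{-g})e^{-4\varepsilon B}\big)\ge\exp\big(g-4\varepsilon B(1-e^{-g})\big).$$

Moreover, $B(1-e^{-g})\le(2g+L)\min(1,g)\le(L+2)g$. Hence $q\le e^{-g+g/(2J)}$, and

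$$\mathbb E[ab]\le e^{-g}q+3e^{-B}\le e^{-2g+g/(2J)}(1+3e^{-L})\le e^{-2g+g/J}=e^{-g_{j+1}}.$$

This proves Equation 4.

**Covering.** A run of level $J$ has $O(d^{10})$ hyperplanes. Call one of their cells in $C$ *light* if the flats meeting it have $\nu$-mass at most $1/r$.

Every flat meeting the cell of $x$ has $S(F)\le2^J\lambda/8$. By Equation 4 and Markov's inequality, $x$ lies in a light cell with probability at least $p=\exp(-J2^J\kappa/\varepsilon^2)$.

Associate with each $x$ the set of runs in which its cell is light. On any $s$ runs, these sets have at most $(O(sd^{10}))^d$ distinct traces, by counting cells of the joint arrangement. Their VC dimension is therefore $O(d\log d)$. The net theorem gives $O(p^{-1}d\log d\log(2/p))$ runs whose light cells cover all the points $x$ under consideration.

Each run has $e^{O(d\log d)}$ cells. Barycentric subdivision splits each cell, up to hyperplanes, into $e^{O(d\log d)}$ cones, since a flag of faces is determined by a sequence of at most $d$ facets. Finally,

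$$\log r\ge d^2/8,\qquad\log(1/p)=\frac{8J\kappa}{\lambda\varepsilon^2}\log r=O(\kappa\lambda^{-1}\log^5d)\log r.\qquad\square$$

*Proof of Lemma 4.3.* **Nested covers.** In a cone $C$, give a polyhedron weight $r^j$ if it has $j\ge1$ live faces, and weight zero otherwise. Let $W$ be the total weight. If $W>0$, apply Lemma 4.2 to the front flats with the normalized weights.

Consider one of the resulting subcones. The polyhedra whose front flats meet it have total weight at most $W/r$. Every other polyhedron of positive weight loses a live face. The new total is thus at most $2W/r$.

Start from the $2^n$ orthants with $x_d>0$, and recurse until $W=0$. Initially $W\le mr^{2^{h+1}}$, so there are at most $\log m/\log(r/2)+O(1)$ levels. Since $r\ge4$, the number of complete chains of cones is $O(m^{2\log N/\log r})$.

**The tree.** First test the signs of the $n$ coordinates. When the current tree cell is assigned to a cone $C$, test all facet hyperplanes of its at most $N$ subcones, skipping any that do not cut the cell. Each resulting open cell lies in a subcone. Assign it to one such subcone and continue. The depth is $O(\log m)$, and leaf cells miss all faces of dimension below $d$.

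A chain of cones determines $O(\log m)$ hyperplanes. The leaves assigned to that chain are distinct cells of their arrangement, so there are $O(\log^nm)=O(m)$ of them. Multiplying by the number of chains proves the bound. □

## B PROOFS OF LEMMAS 5.1–5.3

**Lemma B.1.** *For every nonzero seminorm on $\mathbb R^d$, there are at most $d^7$ linear hyperplanes with the following property. If $x,x'$ lie in the same open cell, then $\|x\|>0$ and $\|x-tx'\|\le d^{-3}\|x\|$ for some $t>0$.*

*Proof.* Auerbach's lemma, applied modulo the kernel, gives at most $d$ independent linear forms with $\max_i|z_i|\le\|\cdot\|\le\sum_i|z_i|$. Use the hyperplanes $z_i=0$ and $z_i=\ell d^{-4}z_j$, for $i\ne j$ and integers $|\ell|\le d^4$. On a cell, the index $j$ maximizing $|z_j|$ and the sign of $z_j$ are constant. Each ratio $z_i/z_j$ varies by at most $d^{-4}$. Take $t=z_j(x)/z_j(x')$. □

*Proof of Lemma 5.1.* For a $d\times d$ density matrix $Q$ and $\zeta>0$, define the quadratic form

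$$A_F(x)=\min_{y\in F}(x-y)^\top(Q+\zeta I)(x-y).$$

It depends continuously on $Q$, vanishes on $F$, and satisfies $0\preceq A_F\preceq Q+\zeta I$. Also, $\operatorname{tr}((Q+\zeta I)^{-1}A_F)=\operatorname{codim}F$.

Apply Brouwer's theorem to $Q\mapsto\mathbb EA_F/\operatorname{tr}\mathbb EA_F$. At a fixed point, $\mathbb EA_F=\theta Q$ for some $\theta>0$, and

$$c\le\theta\operatorname{tr}((Q+\zeta I)^{-1}Q)\le\theta d.$$

Let $\zeta\to0$ along a subsequence on which all matrices converge. We obtain a density matrix $Q$ and forms $0\preceq A_F\preceq Q$ that vanish on $F$ and satisfy $\mathbb EA_F\succeq(c/d)Q$.

Apply Lemma B.1 to the seminorm $\sqrt{Q(x)}$. On the range of $Q$, take $M_0$ proportional to the identity and $P_F=Q^{-1/2}A_FQ^{-1/2}$. For each cell $\sigma$, choose $x\in\sigma$ and let $M_\sigma$ be the orthogonal projector onto the line through $Q^{1/2}x$.

The relative entropy is at most $\log d$. The score is $A_F(x)/Q(x)$, with mean at least $c/d$. If $x'\in F\cap\sigma$, then $A_F(x)=A_F(x-tx')\le d^{-6}Q(x)$. □

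*Proof of Lemma 5.2.* **Initial forms.** Let $\psi\ne0$ separate two distinct members $F,G$. Since $F$ meets $C$, the closure of $F\cap C$ is $F\cap\overline C$, and likewise for $G$. By Farkas' lemma, there are forms $\chi,\chi'$ with nonnegative coefficients such that $\varphi_{FG}=\psi+\chi$ vanishes on $F$ and $\varphi_{GF}=-\psi+\chi'$ vanishes on $G$. Thus

$$\varphi_{FG}+\varphi_{GF}=\sum_ia_{FG,i}\,x_i,\qquad a_{FG,i}=a_{GF,i}\ge0.$$

The two forms are not both zero, since that would force $\chi=\chi'=0$ and then $\psi=0$.

For variables $w_{FG}=w_{GF}\in[0,1]$ and $t_{F,i}\in[0,1]$, set $u_{FF}=0$ and

$$u_{FG}=w_{FG}\Big(\varphi_{FG}-\tfrac12\sum_ia_{FG,i}(1-t_{F,i})(1+t_{G,i})x_i\Big). \tag{5}$$

Then $v_{FG}=w_{FG}\sum_ia_{FG,i}t_{F,i}t_{G,i}x_i$. Properties 1 and 2 hold for all values of the variables.

**Balancing.** Fix $\zeta>0$. Let $\ell_{F,i}$ and $\bar v_i$ be the $i$-th coefficients of $\mathbb E_Gv_{FG}$ and $\bar v$. Put

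$$\Sigma_F=\mathbb E_G\,u_{FG}u_{FG}^\top,\qquad\tau_{FG}=u_{FG}^\top(\Sigma_F+\zeta I)^{-1}u_{FG}.$$

Consider the continuous map that adds $\sqrt d(\bar v_i+\zeta)-\ell_{F,i}$ to $t_{F,i}$, adds $\beta-\tau_{FG}-\tau_{GF}$ to $w_{FG}$, and clips all values to $[0,1]$. By Brouwer's theorem it has a fixed point. The increment of a variable is positive whenever that variable is zero. Hence, at the fixed point,

$$\ell_{F,i}\le\sqrt d(\bar v_i+\zeta),\qquad\tau_{FG}+\tau_{GF}\le\beta, \tag{6}$$

with equality whenever $t_{F,i}<1$ or $w_{FG}<1$, respectively.

For each $i$, Markov's inequality gives $\rho\{F:t_{F,i}<1\}\le1/\sqrt d$. By Equation 5, all forms $u_{FG}$ with fixed $F$ lie in

$$U_F=F^\perp+\operatorname{span}\{x_i:t_{F,i}<1\}.$$

Therefore $\mathbb E_{F,G}\,\tau_{FG}\le\mathbb E_F\dim U_F\le2\sqrt d$. The pairs with $w_{FG}<1$ have probability at most $4\sqrt d/\beta=1/4$. The diagonal has probability at most $1/2$. Thus $w_{FG}=1$ for some pair of distinct members.

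**Limit.** Let $\zeta\to0$ along a subsequence on which this pair is fixed and all variables converge. Equation 6 gives property 3. By Cauchy–Schwarz it also gives

$$u_{FG}(x)^2\le\beta\big(\mathbb E_Hu_{FH}(x)^2+\zeta\|x\|_2^2\big),$$

which yields property 4.

For the pair with $w_{FG}=1$, suppose that $u_{FG}=0$. By Equation 5, $\varphi_{FG}$ then has nonnegative coefficients. It vanishes at a point of $C$, so it is zero. The same applies to $\varphi_{GF}$. Hence $u_{FG}$ and $u_{GF}$ are not both zero. □

*Proof of Lemma 5.3.* Put $\beta=16\sqrt d$ and

$$\Theta=\{2^i/32:i\in\mathbb Z_{\ge0},\ 2^i/32\le\beta\},\qquad\Lambda=32|\Theta|=O(\log d),\qquad\lambda=\frac1{8\beta\Lambda}.$$

Either the flats of codimension above $\sqrt d$ or the remaining flats carry at least half the mass. Condition $\rho$ on that class and set $P_F=0$ outside it. It suffices to achieve mean score $2\lambda$ on the class, with scores at most $2/d\le\lambda/8$ for flats meeting the cell.

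For the first class, Lemma 5.1 does this. For the second, split each flat into two copies of equal mass, and average their matrices at the end. The copies are separated by any nonzero form vanishing on them. Take coordinates in which $C$ is the positive orthant, and apply Lemma 5.2.

**Cells.** Define

$$R_F(x)=\mathbb E_G|u_{FG}(x)|,\qquad R(x)=\mathbb E_FR_F(x),\qquad\|x\|=\max_{F,G}|u_{FG}(x)|.$$

Property 4 implies $\max_G|u_{FG}|\le\beta R_F$. On $C$ we have $0\le\bar v\le2R$, and so

$$R_F\le\mathbb E_Gv_{FG}+\mathbb E_G|u_{GF}|\le3\beta R,\qquad\|x\|\le3\beta^2R. \tag{7}$$

Use the hyperplanes of Lemma B.1 for this seminorm. Fix a cell $\sigma$ in $C$ and a point $x\in\sigma$. From now on, forms are evaluated at $x$. In particular, $R>0$.

On $G\cap C$, properties 1 and 2 give $u_{GF}\le0\le u_{FG}$. Hence, if $G$ meets $\sigma$,

$$u_{GF}\le3\beta^2d^{-3}R,\qquad-u_{FG}\le3\beta^2d^{-3}R\qquad\text{for all }F. \tag{8}$$

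**Symbols.** Let $K_F(G,H)=u_{FG}^\top\Sigma_F^+u_{FH}$, using the coefficient vectors and the pseudoinverse. Property 4 gives $K_F(G,G)\le\beta$. Consequently,

$$|K_F(G,H)|\le\beta,\qquad\mathbb E_GK_F(G,H)^2=K_F(H,H)\le\beta,\qquad\mathbb E_H[K_F(G,H)u_{FH}]=u_{FG}.$$

A *symbol* is a coordinate $i$ or a triple $(F,H,\xi)$ with $\xi=\pm1$. Define

$$Z_G(i)=\ell_{G,i}/\bar v_i,\qquad Z_G(F,H,\xi)=-\xi K_F(G,H),$$

with $0/0=0$. These functions do not depend on $x$. Using property 3 for coordinates, every symbol $\omega$ satisfies

$$|Z_G(\omega)|\le\beta,\qquad\mathbb E_GZ_G(\omega)^2\le\beta. \tag{9}$$

We next choose an *index* and a distribution $\pi$ on symbols such that $\mu_G=\mathbb E_\pi Z_G$ satisfies

$$\mathbb E_G(\mu_G)_+\ge1/16,\qquad\mu_G\le1/d\ \text{ if }G\text{ meets }\sigma. \tag{10}$$

*Case 1: $\bar v\ge R$.* The index is 0. Give coordinate $i$ probability $\bar v_ix_i/(\bar v+R)$. Give $(F,H,\operatorname{sign}u_{FH})$ probability $\rho(F)\rho(H)|u_{FH}|/(\bar v+R)$. Then

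$$\mu_G=\frac{\mathbb E_F(v_{GF}-u_{FG})}{\bar v+R}=\frac{\mathbb E_Fu_{GF}}{\bar v+R}.$$

Its mean is $\bar v/(2(\bar v+R))\ge1/4$. Together with Equation 8, this gives Equation 10.

*Case 2: $\bar v<R$.* Now $\mathbb E_{F,G}(u_{FG})_-=(R-\bar v/2)/2\ge R/4$. Call $F$ *good* if $R_F\ge R/16$ and $\mathbb E_G(u_{FG})_-\ge R_F/16$. The other flats contribute at most $R/8$ to this expectation. By Equation 7, the good flats have mass at least $1/(24\beta)$.

Draw the index $F$ from $\rho$ conditioned on being good. Give $(F,H,\operatorname{sign}u_{FH})$ probability $\rho(H)|u_{FH}|/R_F$. Then $\mu_G=-u_{FG}/R_F$, and Equation 10 follows from goodness and Equation 8.

**Words.** Fix the index. Since $(\mu_G)_+\le1/32+\sum_{\theta\in\Theta}\theta\,\mathbf 1[\mu_G\ge\theta]$, some $\theta\in\Theta$ satisfies $\rho\{G:\mu_G\ge\theta\}\ge1/(\Lambda\theta)$. By Equation 9 and Markov's inequality, flats of total mass at least $1/(2\Lambda\theta)$ satisfy both

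$$\mu_G\ge\theta,\qquad\mathbb E_\pi Z_G^2\le2\beta\Lambda\theta. \tag{11}$$

Put $j=\lceil2\log(2d)/(\lambda\theta)\rceil\le d$. With probability $\theta/\beta$, draw a word of $j$ independent symbols from $\pi$. Otherwise take the empty word. A word *flags* $G$ if

$$Y_G:=\prod_{\omega\text{ in the word}}(1+\lambda Z_G(\omega))\ge d.$$

This criterion depends only on the word and $G$. The empty word flags nothing.

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. For a nonempty word and a flat satisfying Equation 11, it follows that

$$\mathbb E\,Y_G^{-1}\le(1-\lambda\theta/2)^j\le1/(2d).$$

Such a flat is flagged with conditional probability at least $1/2$. The mean flagging probability is therefore at least

$$\frac\theta\beta\cdot\frac1{2\Lambda\theta}\cdot\frac12=2\lambda.$$

If $G$ meets $\sigma$, then $\mathbb EY_G\le(1+\lambda/d)^j\le2$. It is flagged with probability at most $2/d$.

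**Matrices.** Use diagonal matrices indexed by pairs consisting of an index and a word. Let $M_\sigma$ be the distribution just described, and let $P_G$ indicate that the word flags $G$.

The distribution $M_0$ chooses index 0 with probability $1/2$ and index $F$ with probability $\rho(F)/2$. It chooses a length uniformly from $\{0,\dots,d\}$ and then draws independent symbols as follows.

- For index 0, a symbol is, with equal probability, a uniform coordinate or a triple with $F,H\sim\rho$ and a uniform sign.
- For index $F$, a symbol is $(F,H,\xi)$ with $H\sim\rho$ and a uniform sign.

Restrict all matrices to the support of $M_0$. By Equation 7 and $|u_{FH}|\le\beta R_F$, the density of $\pi$ relative to the corresponding symbol distribution is at most $\max(2d,12\beta^2)\le d^2$. Given the index, the expected word length is $\theta j/\beta=O(\log^2d)$. The chain rule now gives

$$D(M_\sigma\|M_0)\le\log(48\beta)+\log(d+1)+O(\log^2d)\log(d^2)=O(\log^3d).\qquad\square$$

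## C PROOF OF PROPOSITION 6.2

*Proof.* Index $\binom k2\le n$ of the coordinates by pairs $\{i,j\}\subseteq\{1,\dots,k\}$. Let $\pi_i$ project onto the $k-1$ coordinates whose pair contains $i$.

For each $i$, choose a set $Q_i\subset(0,1)^{k-1}$ of $O(p^{-1}\log(2/p))$ points that meets every convex subset of the cube with volume at least $p$. A uniform sample works with positive probability, by the net theorem. Indeed, by John's theorem each such subset contains an ellipsoid of volume $\Omega(p)$, and ellipsoids have bounded VC dimension. We may assume that all sampled coordinates are distinct.

The sets $(0,1)^n\cap\pi_i^{-1}(q)$, for $q\in Q_i$, are then at positive distance from one another, since any two prescribe different values for a shared coordinate. Thicken them into disjoint open boxes of total volume at most $1/2$, all with label 2.

Let $K$ be the intersection of the unit cube with a leaf cell labeled 1 in an exact DT. Each convex set $\pi_iK$ misses $Q_i$, so its volume is below $p$. Every indexed coordinate occurs in exactly two projections. After projecting out unused coordinates, the uniform cover inequality (Bollobás & Thomason, 1995) gives

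$$\operatorname{vol}(K)^2\le\prod_{i=1}^k\operatorname{vol}(\pi_iK)\le p^k.$$

These cells cover volume at least $1/2$, so there are at least $p^{-k/2}/2$ of them. Taking $p=\Theta((\log m)/m)$ proves the first claim.

For sufficiently thin boxes and small $\delta$, the active sets of their rule network are also disjoint and have total volume at most $1/2$. They contain the boxes, so the same argument proves the second claim. □
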